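# The variance of high-order local differencing: an arccosine law and a cube-root transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differencing estimates the noise variance in nonparametric regression with $m$th order difference sequences that cancel polynomials of degree $r$ on the observed design. We determine the smallest asymptotic variance that it can attain under a random design as $m\to\infty$. When $m-r\gg m^{1/3}$, the efficiency is asymptotic to $(2/\pi)\arccos(r/m)$, as it is under an equidistant design. When $m-r\ll m^{1/3}$, the variance is inflated by the factor $\gamma(\pi m/2)^{2/3}/(m-r)$, where $\gamma$ is defined through Brownian motion with parabolic drift. In particular, the classical $m^{1/2}$ growth of the variance of bias-optimal differencing becomes $m^{2/3}$. We also find the limiting efficiency under balanced repeated measurements, which is not monotone in the number of repetitions.

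## 1 Introduction

Adapting a difference sequence to an irregular design restores its bias-correcting power. This article asks what the adaptation costs in variance once the free parameters are chosen optimally. The cost turns out to vanish if the number of free parameters is of larger order than the cube root of the differencing order, and to be unbounded if it is of smaller order.

Consider the model
$$
Y_i=g(X_i)+\epsilon_i\qquad(i=1,\ldots,N),
$$
where $g$ is continuous on $[0,1]$ and the noises are independent and identically distributed with mean zero, variance $\sigma^2$ and kurtosis $\lambda_4<\infty$. The design $X_1\le\cdots\le X_N$ consists of $n$ distinct points, each measured $s$ times, so $N=ns$.

Let $0\le r<m$. A vector $d_{(i)}\in\mathbb R^N$ is *admissible* if it has unit length, is supported on the window $\{i,\ldots,i+m\}$, and is orthogonal to $(X_j^h)_{j=1}^N$ for $h=0,\ldots,r$. The local difference-based estimators of Lee and Chan (2026) have the form
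$$
\hat\sigma^2=\frac{Y^{\mathsf T}AY}{N-m},\qquad A=\sum_{i=1}^{N-m}d_{(i)}d_{(i)}^{\mathsf T},\tag{1}
$$
with admissible $d_{(i)}$. Throughout, we write
$$
k=m-r.
$$
If $s=1$, each window has $k-1$ free parameters. Under normal noise, the variance of $\hat\sigma^2$ is asymptotically $2\sigma^4/N$ times the *variance factor* $\operatorname{tr}(A^2)/N$.

The optimal factor has been studied when one sequence serves all windows. It equals $1+1/(2m)$ for $r=0$ (Hall, Kay and Titterington, 1990). For $r=m-1$ and an equidistant design, it equals
$$
\binom{4m}{2m}\binom{2m}{m}^{-2}\sim\Big(\frac{\pi m}{2}\Big)^{1/2}\tag{2}
$$
(Dette, Munk and Wagner, 1998). The closest earlier result is due to Dai, Tong and Tong (2022), who express the equidistant optimum for every $(m,r)$ through the inverse of a moment matrix.

Design-adapted sequences go back to Gasser, Sroka and Jennen-Steinmetz (1986) and Seifert, Gasser and Wolf (1993), and repeated measurements were considered by Dai et al. (2015). Lee and Chan (2026) treat general $(m,r)$ and optimize numerically, noting the lack of a simple asymptotic formula for the variance. The minimax literature on random designs (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026) concerns rates in $N$ and does not give this factor.

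**Example 1.** Let $s=1$ and $r=m-1$, so that $d_{(i)}$ is a normalized divided difference. Under an equidistant design, its coefficients have a bell-shaped envelope of width about $m^{1/2}$ that slides with the window. This explains (2). Under a random design, we shall see that the coefficients concentrate near one place where the design is unusually dense. They stay there while the window moves about $m^{2/3}$ steps. So the estimator uses nearly the same squared difference about $m^{2/3}$ times.

This article makes three contributions. First, it proves an arccosine law for the efficiency when $k\gg m^{1/3}$. Second, it identifies a different law, with its exact constant, when $k\ll m^{1/3}$. Together these give the order of the optimal variance for all $(m,r)$. Third, it determines the effect of balanced repetition. Table 1 summarizes the results.

*Table 1. The optimal variance factor as $m\to\infty$.*

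| Design | Range | Variance factor |
|---|---|---|
| Equidistant, $s=1$ | $k\gg\log m$ | $\pi/\{2\arccos(r/m)\}$ |
| Random, $s=1$ | $k\gg m^{1/3}$ | $\pi/\{2\arccos(r/m)\}$ |
| Random, $s=1$ | $k\asymp m^{1/3}$ | of order $m^{1/3}$ |
| Random, $s=1$ | $k\ll m^{1/3}$ | $\gamma(\pi m/2)^{2/3}/k$ |
| Either, $s\ge2$ | $r/m\to\zeta$ | $[1-\frac{2}{\pi s}\arcsin\{\min(1,s\zeta)\}]^{-1}$ |

In §2, we define the optimal variance factor. The main theorems are stated in §3, repeated measurements are treated in §4, and §5 contains a discussion. All proofs are in the Appendix.

## 2 The optimal variance factor

**Assumption 1** (Two types of designs). The $n$ distinct design points are either

(a) *random*: the order statistics of an independent sample from a density on $[0,1]$ that is continuous and positive on $(0,1)$; or

(b) *equidistant*: $1/n,2/n,\ldots,1$.

Admissibility is unchanged by affine maps of the design, so only ratios of gaps matter. Accordingly, consider a reference design whose gaps between distinct points are independent standard exponential variables in case (a), and equal to one in case (b). For $T$ divisible by $s$, let $\Theta(T)$ be the expected minimum of $\operatorname{tr}(A^2)$ on the reference design when the sum in (1) runs over $T$ consecutive windows. The position of the first window within its group is fixed arbitrarily.

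**Proposition 1.** *Under Assumption 1, for fixed $m,r,s$ and $n\to\infty$,*
$$
\frac1N\min\operatorname{tr}(A^2)\ \longrightarrow\ \lim_{T\to\infty}\frac{\Theta(T)}T=\sup_T\frac{\Theta(T)}T
$$
*in probability, where the minimum is over all admissible sequences. The same holds if $A$ is replaced throughout by its average $\bar A$ over all permutations of the observations within design points.*

We denote the limit for $A$ by $\mathcal V_s(m,r)$ under a random design and by $\mathcal V_s^{\rm eq}(m,r)$ under an equidistant design. The subscript is dropped when $s=1$. These limits do not depend on the design density, lie in $[1,2m+1]$, and are nondecreasing in $r$.

The leading term of $\operatorname{Var}(\hat\sigma^2\mid X)$ is $\sigma^4N^{-2}\{2\sum_{i\ne j}a_{ij}^2+(\lambda_4-1)\sum_ia_{ii}^2\}$; see Seifert, Gasser and Wolf (1993). Under normal noise, $1/\mathcal V_s$ is therefore the best efficiency of (1) relative to the mean of the squared noises. For any $\lambda_4>1$, the best variance is of order $\sigma^4\mathcal V_s/N$.

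## 3 Theory

In this section $s=1$, and $r$ may depend on $m$. The first theorem gives a range in which randomness of the design has no cost.

**Theorem 3.1** (Arccosine law). *If $m\to\infty$ and $k/m^{1/3}\to\infty$, then*
$$
\mathcal V(m,r)\sim\frac{\pi}{2\arccos(r/m)} .
$$
*The same relation holds for $\mathcal V^{\rm eq}(m,r)$ whenever $k/\log m\to\infty$.*

For instance, spending half of the order on bias correction leaves an efficiency of $2/3$.

For the opposite range, let $W$ be a standard two-sided Brownian motion, and define
$$
V(a)=\operatorname*{arg\,max}_u\{W(u)-(u-a)^2\},\qquad \gamma=\int_{-\infty}^{\infty}P\{V(a)=V(0)\}\,da .
$$
The variable $V(0)$ has the distribution of Chernoff (1964), and $V$ is the jump process of isotonic estimation studied by Groeneboom (1989, 2011). The constant $\gamma$ is the expected length of the interval around zero on which $V$ is constant.

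**Theorem 3.2** (Cube-root law). *We have $0<\gamma<\infty$. If $m\to\infty$ and $k/m^{1/3}\to0$, then*
$$
\mathcal V(m,r)\sim\frac{\gamma}{k}\Big(\frac{\pi m}{2}\Big)^{2/3}.
$$

The case $k=1$ is the random-design counterpart of (2). For $k>1$, the theorem shows that no choice of the free parameters avoids the effect in Example 1. All admissible vectors of a window concentrate at the same place, and the windows that share this place supply only about $k$ distinct directions between them.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $0\le r<m$,*
$$
c\le\frac{\mathcal V(m,r)}{\max\{(m/k)^{1/2},\ m^{2/3}/k\}}\le C .
$$
*As $m\to\infty$, the ratio $\mathcal V(m,r)/\mathcal V^{\rm eq}(m,r)$ tends to $1$ if $k/m^{1/3}\to\infty$, and to $\infty$ if $k/m^{1/3}\to0$.*

## 4 Differencing for repeated data

For $s\ge2$, Lee and Chan (2026) combine intra-group and inter-group sequences, and then average over within-group permutations. With local differencing, both kinds of sequence are admissible. The next theorem therefore limits what any such combination can achieve.

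**Theorem 4.1.** *Fix $s\ge2$, and let $m\to\infty$ with $r/m\to\zeta\in[0,1]$. Then*
$$
\frac1{\mathcal V_s(m,r)}\longrightarrow1-\frac{2}{\pi s}\arcsin\{\min(1,s\zeta)\}.
$$
*The limit is the same under an equidistant design, and the same if $\operatorname{tr}(\bar A^2)$ is minimized instead of $\operatorname{tr}(A^2)$.*

Repetition removes the blow-up in Theorem 3.2, but it does not always improve efficiency at given $N$, $m$ and $r$. For $\zeta>0$, the efficiency decreases in $s$ on $1\le s\le1/\zeta$ and increases afterwards. When $\zeta=1/2$, it equals $2/3$, $1/2$, $2/3$ and $3/4$ for $s=1,2,3,4$.

In a balanced design, the minimal order of Lee and Chan (2026) is $m_{\min}=rs+1$, which corresponds to $\zeta=1/s$. At this order the optimal efficiency tends to $1-1/s$ as $r\to\infty$. The pooled within-group variance already attains this value. A limiting gain from inter-group differencing requires $m/(rs)$ to stay above and away from one.

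## 5 Discussion

First, the results let $n\to\infty$ before $m\to\infty$. For a uniform design with $s=1$, the gap ratios have exactly the reference law, and the proof of Proposition 1 gives $0\le\mathcal V-\Theta(T)/T\le m(m+1)/T$. So Theorems 3.1 and 3.2 also describe the expected finite-sample optimum whenever $n/m^2\to\infty$.

Second, the ratio in Corollary 1 grows no faster than $m^{1/6}$ in the bias-optimal case. The results describe high-order behavior and do not imply a large loss at orders such as $(3,1)$.

Third, only the order of the variance is obtained when $k\asymp m^{1/3}$. The limiting constant there, and the analogue of Theorem 4.1 for unbalanced designs, are left open.

## Appendix A: Proofs

### A.1 Notation and lemmas

We work with the reference design $(x_j)_{j\in\mathbb Z}$, where $x_0=0$. We write $\mathrm i=\sqrt{-1}$, and "whp" means with probability tending to one as $m\to\infty$. In the lemmas, $m$ is large and $r\ge c_0m$ for a fixed $c_0>0$. The constants $c,C$ depend only on $c_0$ unless stated otherwise. Put
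$$
L=\frac{m+1}2,\qquad\lambda=m^{2/3},\qquad J_t=\{t-\lfloor m/2\rfloor,\ldots,t+\lceil m/2\rceil\},\qquad\omega_t(z)=\prod_{j\in J_t}(z-x_j).
$$

Let $\mathcal D_t$ be the space of vectors supported on $J_t$ that cancel polynomials of degree at most $r$. It has dimension $k$, and $\Pi_t$ denotes the projection onto it. For $d\in\mathcal D_t$, the function $\sum_jd_j/(z-x_j)$ is $O(|z|^{-r-2})$ at infinity. It therefore equals $q(z)/\omega_t(z)$ for a real polynomial $q$ of degree less than $k$, which we call the *numerator* of $d$. If $\|d\|=1$, then
$$
d_j=\frac{q(x_j)}{\omega_t'(x_j)}\quad(j\in J_t),\qquad |q(x+\mathrm i)|\le(m+1)^{1/2}|\omega_t(x+\mathrm i)|\quad(x\in\mathbb R).\tag{3}
$$

The trace $\operatorname{tr}(A^2)=\sum_{t,t'}\langle d_{(t)},d_{(t')}\rangle^2$ is the frame potential of Benedetto and Fickus (2003). Suppose $A$ is built from $T$ unit vectors, each within distance $\varepsilon$ of a $D$-dimensional space with projection $\Pi$. The Cauchy–Schwarz inequality gives
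$$
\operatorname{tr}(A^2)\ge\{\operatorname{tr}(A\Pi)\}^2/D\ge(1-\varepsilon^2)^2T^2/D.\tag{4}
$$

Define
$$
\Phi(z)=\int_{-L}^L\log|z-y|\,dy,\qquad E_t(z)=\log|\omega_t(z)|-\Phi(z-t).
$$
Direct integration gives
$$
\Phi(z)-\Phi(0)=\pi|\operatorname{Im}z|+O(|z|^2/m)\quad(|z|\le L/2),\qquad\Phi'(x)=\log\frac{L+x}{L-x}\quad(|x|<L).\tag{5}
$$

**Lemma A.1.** *The random design can be coupled with a standard two-sided Brownian motion $B$ and a variable $\Xi\ge1$ with $E\,\Xi^2\le C$, so that the following hold on an event $\Omega$ of probability $1-O(m^{-2})$. Write $\Delta(R)=\Xi\max(R,\lambda)m^{-1/3}$.*

*(a) If $|t|\le m^{1.01}$ and $j\in J_t$, then $|x_j-j|\le m^{0.55}$ and $\log|\omega_t'(x_j)|=\log|\omega_t(x_j+\mathrm i)|+O(\log^2m)$.*

*(b) If $|t|\le R\le m^{1.01}$, the oscillation of $E_t$ on $\{|z|\le R,\ |\operatorname{Im}z|\ge1\}$ is at most $C\Delta(R)$.*

*(c) If $|t|,|x|,|x'|\le m^{0.9}$, then*
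$$
E_t(x+\mathrm i)-E_t(x'+\mathrm i)=-\pi\{B(x)-B(x')\}+O(\log^2m+|x-x'|m^{-0.45}).
$$

*For the equidistant design, (a) holds with error $O(1)$ and (b) holds with $\Delta(R)=\log m$.*

Next, let $b=(r+1)/2$ and $\ell=(L^2-b^2)^{1/2}$, and define
$$
\rho(x)=\frac2\pi\arctan\frac{(\ell^2-x^2)_+^{1/2}}{b},\qquad\rho_0=\rho(0)=\frac2\pi\arccos\frac{r+1}{m+1}.
$$
Then $\ell\asymp(km)^{1/2}$, $\rho_0\asymp\ell/m$ and $\rho_0\ell\asymp k$. The functions $\rho(\ell\,\cdot)/\rho_0$ are uniformly equicontinuous. Let $G_a(z)=\log|\{z+(z^2-a^2)^{1/2}\}/a|\ge0$ be the Green function of the complement of $[-a,a]$, and put
$$
G(z)=2\int_0^bG_{\sqrt{L^2-v^2}}(z)\,dv .
$$

The arcsine law on $[-a,a]$ has logarithmic potential $G_a+\log(a/2)$. Mix these laws over $a=(L^2-v^2)^{1/2}$ with weight $2\,dv$. The range $0\le v\le L$ gives the density $1_{[-L,L]}$, and the range $b\le v\le L$ gives the density $\rho$. Hence $\int\rho=2(L-b)=k$.

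Up to additive constants, $\Phi-G$ and $G$ are thus the potentials of $\rho$ and $1_{[-L,L]}-\rho$. In particular, both are $\pi$-Lipschitz in $\operatorname{Im}z$. Also, $G=0$ on $[-\ell,\ell]$. The second density is the constrained equilibrium density of Rakhmanov (1996), and its representation as a mixture is as in Kuijlaars and Van Assche (1999).

Write $z^*=\operatorname{Re}z+\mathrm i\max(1,|\operatorname{Im}z|)$. Let $\mathcal R_t\le m$ be the smallest nonnegative number such that $|d_j|\le m^{-5}$ for every unit $d\in\mathcal D_t$ and every $j$ with $|j-t|>\mathcal R_t$. Its law does not depend on $t$, and
$$
\operatorname{tr}(\Pi_t\Pi_{t'})\le k\,1\{|t-t'|\le\mathcal R_t+\mathcal R_{t'}\}+m^{-2}1\{|t-t'|\le m\}.\tag{6}
$$
By the *arccosine regime* we mean either set of hypotheses in Theorem 3.1. In this regime $\Delta(K\ell)=o_p(k)$ for each fixed $K$, and $\lambda=o(\ell)$ if the design is random.

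**Lemma A.2.** *(a) Let $d\in\mathcal D_t$ be a unit vector with numerator $q$, and suppose $R=1+\ell+|t|+|z|\le m^{1.01}$. On $\Omega$,*
$$
\log|q(z)|\le\log|\omega_t(z^*)|-G(z-t)+C\Delta(R).
$$

*(b) In the arccosine regime, $E\mathcal R_0^2\le C\ell^2$, and $\max_{|t|\le K\ell}\mathcal R_t\le3\ell$ whp for each fixed $K$.*

*(c) Under the hypotheses of Theorem 3.2, $E\mathcal R_0^2\le C\lambda^2$, and $\max_{|t|\le K\lambda}\mathcal R_t=O_p(\lambda)$ for each fixed $K$.*

The next lemma is a local dimension count in the spirit of Landau (1967). One approximating space serves many windows at once.

**Lemma A.3.** *In the arccosine regime, fix $K\ge1$ and $0<\varepsilon\le1/2$. For each sufficiently small $\eta>0$, the following holds whp. Let $u$ be any integer with $|u|\le K\ell$, let $I=\{j:|j-u|\le\eta\ell\}$, and let $0\le\varrho\le\rho_0$. There is a space $S\subset\mathbb R^I$ of dimension at most $(\varrho+C\varepsilon\rho_0)|I|$ such that*
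$$
\operatorname{dist}(d1_I,S)\le m^{-3}
$$
*for every unit $d\in\mathcal D_t$ with $|t|\le K\ell$ and $\rho(u-t)\le\varrho$.*

For Theorem 3.2, let $\beta(u)=m^{-1/3}B(\lambda u)$, which is a standard Brownian motion. Let $\tau(a)$ be the largest maximizer of $U_a(u)=\pi\beta(u)-2(u-a)^2$. It is nondecreasing in $a$. Put
$$
\psi(v)=|v|^{3/5}+|v|,\qquad\delta(a)=\inf_{u\ne\tau(a)}\frac{U_a\{\tau(a)\}-U_a(u)}{\psi\{u-\tau(a)\}} .
$$
The process $(\tau(a)-a,\delta(a))$ is stationary.

We use the following classical fact. Almost surely, a Brownian motion $\beta$ on a compact interval has a unique maximizer $\tau$, and $\{\beta(\tau)-\beta(u)\}/|u-\tau|^{3/5}\to\infty$ as $u\to\tau$. Indeed, the two sides of the maximum are rescaled meanders (Denisov, 1984), whose law is equivalent to that of the three-dimensional Bessel process (Imhof, 1984). The lower envelope of that process is given by Dvoretzky and Erdős (1951).

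By the Cameron–Martin theorem, the fact also holds for $U_a$ on compact intervals. Since $U_a(u)\sim-2u^2$ at infinity, we obtain $\delta(a)>0$ almost surely for each $a$.

**Lemma A.4.** *Assume the hypotheses of Theorem 3.2, and fix $K\ge1$ and $\delta_0>0$. Put $\kappa=k/m^{1/3}$ and $\xi_t=\lambda\tau(t/\lambda)$. Call $t$ regular if $|t|\le K\lambda$ and $\delta(t/\lambda)\ge\delta_0$. Then whp, for all regular $t$ and all unit $d\in\mathcal D_t$,*
$$
|d_j|\le m^{-5}\quad\text{whenever}\quad|x_j-\xi_t|>\kappa^{3/2}\lambda .
$$

### A.2 Proof of Theorem 3.1

The proof covers both designs, and we write $\mathcal V$ for either factor. By passing to subsequences, assume that $r/m$ converges. The case of limit zero follows from the other cases, because $\mathcal V\ge1$ and $\mathcal V$ is monotone in $r$. So assume $r\ge c_0m$. As $\rho_0\sim(2/\pi)\arccos(r/m)$, we must prove that $\rho_0\mathcal V\to1$.

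*Step 1: lower bound.* Consider the $T\sim2K\ell$ windows with $|t|\le K\ell$. Cover $\{|j|\le(K+3)\ell\}$ by disjoint intervals $I$ as in Lemma A.3. Apply that lemma with $\varrho=\rho_0$ and with $K+4$ in place of $K$. By Lemma A.2(b), whp all admissible vectors of these windows are within $o(1)$ of the direct sum $S^\circ$ of the resulting spaces, and
$$
\dim S^\circ\le2(K+4)\ell(1+C\varepsilon)\rho_0.\tag{7}
$$
By (4) and $\mathcal V\ge\Theta(T)/T$, we get $\liminf\rho_0\mathcal V\ge K/\{(K+4)(1+C\varepsilon)\}$. Let $\varepsilon\to0$ and $K\to\infty$.

*Step 2: localized sequences.* Let $w$ be an odd integer with $w/\ell\to\theta\in(0,1)$. We claim that whp $\mathcal D_0$ has a subspace $Z$ such that
$$
\dim Z\ge(1-\theta)\rho_0w,\qquad\|d1_{\{|j|>w/2\}}\|\le m^{-2}\|d\|\quad(d\in Z).\tag{8}
$$
Cover $\{w/2<|j|\le3\ell\}$ by disjoint intervals $I$, starting at $\pm w/2$ and moving outward. Apply Lemma A.3 to each with $t=0$ and $\varrho=\rho(u)$. Since $\rho$ decreases in $|x|$, the dimensions add up to at most $\int_{|x|>w/2}\rho+C(\varepsilon+\eta)\rho_0\ell$.

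Let $Z$ consist of the vectors in $\mathcal D_0$ orthogonal to all these spaces. As $\dim\mathcal D_0=\int\rho$,
$$
\dim Z\ge\int_{|x|\le w/2}\rho-C(\varepsilon+\eta)\rho_0\ell .
$$
Concavity of the arctangent gives $\rho(x)\ge\rho_0(1-x^2/\ell^2)_+^{1/2}$, so the first part of (8) holds for small $\varepsilon$ and $\eta$. A unit $d\in Z$ has $\|d1_I\|=\operatorname{dist}(d1_I,S)\le m^{-3}$ on each interval. Together with Lemma A.2(b), this gives the second part.

*Step 3: upper bound when $\rho_0\to0$.* Put $D=\lceil(1-\theta)\rho_0w\rceil$. Call $t$ good if $\mathcal D_t$ has a $D$-dimensional subspace $Z_t$ localized as in (8) around $t$, and bad otherwise. Given the design, draw the $d_{(t)}$ independently and uniformly from the unit sphere of $Z_t$ for good $t$, and of $\mathcal D_t$ for bad $t$. For $T$ windows, averaging over these draws shows that
$$
\min\operatorname{tr}(A^2)\le T+\operatorname{tr}\{(A_1+A_2)^2\},\qquad A_1=\sum_{t\text{ good}}\frac{\Pi_{Z_t}}D,\quad A_2=\sum_{t\text{ bad}}\frac{\Pi_t}k .
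$$

By (8), $\Pi_{Z_t}\preceq\operatorname{diag}(1_{\{|j-t|\le w/2\}}+2m^{-2}1_{J_t})$. Hence $\|A_1\|\le(w+1)/D$, and so $\operatorname{tr}(A_1^2)\le T(w+1)/D$. By (6), Lemma A.2(b) and the Cauchy–Schwarz inequality,
$$
T^{-1}E\operatorname{tr}(A_2^2)\le Ck^{-1}E\{(\mathcal R_0+1)1_{\{0\text{ bad}\}}\}+Cm^{-1}=o(\ell/k)=o(1/\rho_0).
$$
The triangle inequality for the Frobenius norm gives $\limsup\rho_0\mathcal V\le1/(1-\theta)$. Let $\theta\to0$.

*Step 4: upper bound when $\rho_0$ has a positive limit.* Now $k\asymp\ell\asymp m$, and constants may depend on the limit. Divide the windows into blocks of $w$ consecutive ones. The intersection of the windows in a block is a window of order $m-w+1$, centered at the middle of the block. Its values of $k$, $\ell$ and $\rho_0$ are $1+O(\theta)$ times the original ones, and its admissible vectors are admissible for every window of the block.

By Step 2, whp this shorter window has a subspace $Z$ of dimension $D=\lceil(1-C\theta)\rho_0w\rceil\le w$ that is localized on the $w$ central indices. Call such a block good. For a good block, choose $w$ unit vectors in $Z$ with $\sum dd^{\mathsf T}=(w/D)\Pi_Z$. Such a unit-norm tight frame exists whenever $w\ge D$ (Benedetto and Fickus, 2003). The central index sets of different blocks are disjoint, so the total contribution $A_1$ of the good blocks has $\|A_1\|\le\{1+o(1)\}w/D$.

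For a bad block, choose $w$ orthonormal admissible vectors of the shorter window, which is possible for small $\theta$. The total contribution $A_2$ has $\|A_2\|\le C/\theta$ and $E\operatorname{tr}(A_2)=o(T)$. Thus $E\operatorname{tr}(A_2^2)=o(T)$, and $\limsup\rho_0\mathcal V\le1/(1-C\theta)$. Let $\theta\to0$. ∎

### A.3 Proof of Theorem 3.2

Let $p(a)=P\{\tau(a)=\tau(0)\}$. The function $U_{a'}-U_a$ is affine with slope $4(a'-a)$. So $\tau(a')=\tau(a)$ whenever $|a'-a|\le\delta(a)/4$, and $p$ is continuous with $p(0)=1$. Also, $p(a)\le2P\{|\tau(0)|\ge|a|/2\}$, which is integrable because Chernoff's distribution has a finite variance (Groeneboom, 1989). Brownian scaling gives $\int p=(\pi/2)^{2/3}\gamma$. Hence $0<\gamma<\infty$, and it remains to prove that $k\mathcal V/\lambda\to\int p$.

*Upper bound.* Drawing the $d_{(t)}$ independently and uniformly from the unit spheres of the $\mathcal D_t$ gives
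$$
\mathcal V\le1+k^{-2}\sum_{t\ne0}E\operatorname{tr}(\Pi_0\Pi_t).
$$
Fix $a\ne0$ and let $t=\lfloor a\lambda\rfloor$. Then $\tau(t/\lambda)=\tau(a)$ whp. If $0$ and $t$ are regular and $|\xi_t-\xi_0|>2\kappa^{3/2}\lambda$, the conclusion of Lemma A.4 implies $\operatorname{tr}(\Pi_0\Pi_t)=o(1)$. In all cases this trace is at most $k$. Since $\kappa\to0$ and $\delta_0$ is arbitrary,
$$
\limsup k^{-1}E\operatorname{tr}(\Pi_0\Pi_t)\le p(a).
$$
By (6) and Lemma A.2(c), $k^{-1}E\operatorname{tr}(\Pi_0\Pi_t)\le\min(1,C\lambda^2/t^2)$. The reverse Fatou lemma and $k/\lambda\to0$ now give $\limsup k\mathcal V/\lambda\le\int p$.

*Lower bound.* Fix $\varepsilon>0$. Partition the regular windows into classes according to the value of $\xi_t$. Consider a class with value $\xi$, and fix a member $t_0$. Let $S$ be the space of vectors
$$
\Big(\frac{Q(x_j)}{\omega_{t_0}'(x_j)}\,1\{|x_j-\xi|\le\kappa^{3/2}\lambda\}\Big)_j,\qquad\deg Q\le k-1+\lfloor\varepsilon k\rfloor .
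$$
Its dimension is at most $(1+\varepsilon)k$. We show that it nearly contains every admissible vector of the class.

For $t$ in the class, let $\chi=\omega_{t_0}/\omega_t$. After cancellation, $\chi$ has at most $4K\lambda$ zeros and poles. Whp they are all at distance at least $m/3$ from $\xi$, simultaneously for all classes. On the disc $|z-\xi|\le\kappa\lambda=km^{1/3}$, we therefore have $|\chi'/\chi|\le CKm^{-1/3}$, and so
$$
e^{-CKk}\le|\chi(z)/\chi(\xi)|\le e^{CKk}.
$$
Let $\tilde\chi$ be the Taylor polynomial of $\chi$ at $\xi$ of degree $\lfloor\varepsilon k\rfloor$. Cauchy's estimates give
$$
\sup_{|x-\xi|\le\kappa^{3/2}\lambda}\Big|\frac{\tilde\chi(x)}{\chi(x)}-1\Big|\le2\big(e^{2CK}\kappa^{\varepsilon/2}\big)^k\longrightarrow0 .
$$
By (3), a unit $d\in\mathcal D_t$ has $d_j=q(x_j)\chi(x_j)/\omega_{t_0}'(x_j)$ near $\xi$. Taking $Q=q\tilde\chi$ and using Lemma A.4, we obtain $\operatorname{dist}(d,S)=o(1)$ uniformly.

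Apply (4) within each class, and discard the remaining terms of $\operatorname{tr}(A^2)$. The sum of the squared class sizes is the number of pairs of regular windows with $\xi_t=\xi_{t'}$. For the $T\sim2K\lambda$ windows with $|t|\le K\lambda$, this gives
$$
(1+\varepsilon)k\,\Theta(T)\ge\sum_{|t|,|t'|\le K\lambda}p\Big(\frac{t-t'}\lambda\Big)-2T^2P\{\delta(0)<\delta_0\}-o(T^2).
$$
Use $\mathcal V\ge\Theta(T)/T$, let $m\to\infty$, and then let $\delta_0,\varepsilon\to0$. We find
$$
\liminf\frac{k\mathcal V}\lambda\ge\frac1{2K}\int_{-K}^K\int_{-K}^Kp(a-a')\,da\,da' .
$$
The right side tends to $\int p$ as $K\to\infty$. ∎

### A.4 Proof of Theorem 4.1

Put $\rho_*=(2/\pi)\arccos\{\min(1,s\zeta)\}$. The claim is that the variance factor tends to $s/(s-1+\rho_*)$. By convexity, $\operatorname{tr}(\bar A^2)\le\operatorname{tr}(A^2)$. So it suffices to prove the upper bound for $A$ and the lower bound for $\bar A$.

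Assign each window to the group $t$ that contains its middle observation, taking the left one if there are two. Each group receives $s$ windows. There are integers $m_\pm=m/s+O(1)$ with the following property. Every window assigned to $t$ contains all the groups in the set $J_t$ of order $m_-$, and meets only groups in the set $J_t$ of order $m_+$.

*Upper bound.* Suppose $s\zeta<1$. Take optimal vectors $d_{(t)}$ of order $(m_-,r)$ for the distinct design points. Let $\tilde d_t$ take the value $s^{-1/2}d_{(t),j}$ on each observation of group $j$. For $h=1,\ldots,s$, let $u_{t,h}$ be the unit vector proportional to the contrast between the $h$th observation of group $t$ and its group mean.

Give the $s$ windows assigned to $t$ the admissible vectors
$$
a^{1/2}\tilde d_t+(1-a)^{1/2}u_{t,h}\qquad(h=1,\ldots,s).
$$
The cross terms in $A$ cancel because $\sum_hu_{t,h}=0$. Moreover, $\sum_hu_{t,h}u_{t,h}^{\mathsf T}$ is $s/(s-1)$ times the projection onto the contrasts within group $t$. Therefore
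$$
\mathcal V_s(m,r)\le sa^2\,\mathcal V(m_-,r)+\frac{s(1-a)^2}{s-1}.
$$
Theorem 3.1 and the choice $a=\rho_*/(s-1+\rho_*)$ give the bound. If $s\zeta\ge1$, use the vectors $u_{t,h}$ alone.

*Lower bound.* For $\zeta=0$, use $\operatorname{tr}(\bar A^2)\ge(\operatorname{tr}\bar A)^2/N$. By monotonicity in $r$, it remains to treat $0<s\zeta<1$. Let $\ell$, $\rho_0$, $\mathcal D_t$ and $S^\circ$ refer to the order $(m_+,r)$. Then $\rho_0\to\rho_*$ and $m_+\le C\ell$, where constants may depend on $s\zeta$.

Consider an admissible vector of a window assigned to $t$, where $|t|\le K\ell$. Its group sums, divided by $s^{1/2}$, form a vector in $\mathcal D_t$ of norm at most one. So whp it is within $o(1)$ of the space spanned by the group-constant copies of $S^\circ$ and the within-group contrasts of the groups $|j|\le K\ell+m_+$. By (7), this space has dimension at most
$$
2(K+C)\ell\{s-1+(1+C\varepsilon)\rho_0\}.
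$$
Its projection $\Pi$ commutes with within-group permutations. Hence $\operatorname{tr}(\bar A\Pi)=\operatorname{tr}(A\Pi)$, and (4) applies to $\bar A$ with $T\sim2sK\ell$. Proposition 1 completes the proof as $\varepsilon\to0$ and $K\to\infty$. The argument is the same for an equidistant design. ∎

### A.5 Proof of Corollary 1

We have $\arccos(r/m)\asymp(k/m)^{1/2}$. By Theorems 3.1 and 3.2, there is a $K$ such that the two-sided bound holds for all large $m$ when $k\ge Km^{1/3}$ or $k\le m^{1/3}/K$. Monotonicity in $k$ covers the range between. The bounds $1\le\mathcal V\le2m+1$ cover small $m$.

The limit $1$ follows from Theorem 3.1. For the limit $\infty$, compare Theorem 3.2 with Theorem 3.1 when $k\ge m^{1/10}$. For smaller $k$, use $\mathcal V^{\rm eq}\le Cm^{1/2}$, which follows from (2). ∎

### A.6 Proof of Proposition 1

Both $A$ and $\bar A$ are sums over windows of positive semidefinite matrices of trace one. The trace of the product of two such terms lies in $[0,1]$. It vanishes when the windows share no design point.

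Thus $\Theta$ is superadditive, and $\Theta+C_1$ is subadditive for a constant $C_1$ depending on $m$ and $s$. When $s=1$, we may take $C_1=m(m+1)$. This gives $\lim\Theta(T)/T=\sup\Theta(T)/T$. Likewise, if the windows are cut into blocks of $T$, the global minimum differs from the sum of the block minima by $O(N/T+T)$.

Each block minimum is a bounded continuous function of finitely many gap ratios. In case (a), write the design as the quantile transform of uniform order statistics, whose gaps are proportional to independent exponential variables. The quantile function has a continuous positive derivative on $(0,1)$. So, apart from an arbitrarily small fraction of blocks at the two ends, the gap ratios agree with those of the exponential variables up to factors that tend to one uniformly in probability.

The law of large numbers for finitely dependent stationary sequences shows that the average block minimum tends to $\Theta(T)$. Let $T\to\infty$. Case (b) is immediate. ∎

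### A.7 Proof of Lemma A.1

Let $\mathcal N(y)=\max\{j:x_j\le y\}$. Komlós, Major and Tusnády (1976) couple the partial sums $S_i$ of independent, identically distributed standardized variables that have an exponential moment with a Brownian motion $W$, so that
$$
P\Big\{\max_{i\le n}|S_i-W(i)|>C\log n+x\Big\}\le Ce^{-cx}.
$$
Apply this to the Poisson counts of unit intervals on each half-line. With standard Poisson and Gaussian tail bounds, we obtain an event of probability $1-O(m^{-2})$ on which:

- $|\mathcal N(y)-y-W(y)|\le C\log m$ for $|y|\le m^{1.02}$;
- in that range, all gaps exceed $m^{-4}$ and each unit interval holds at most $C\log m$ points;
- $|W(y)|\le(m+|y|)^{0.52}$ for all $y$.

Part (a) follows, since the difference of the two logarithms is $\frac12\sum_{l\in J_t\setminus\{j\}}\log\{1+(x_j-x_l)^{-2}\}$.

Let $H_t(y)$ be the number of $j\in J_t$ with $x_j\le y$, minus the length of $[t-L,t+L]\cap(-\infty,y]$. Then $H_t$ vanishes for $|y-t|>m$ and satisfies $|H_t|\le m^{0.55}$. For $|y-t|\le m/3$, it equals $W(y)+O(\log m)$. Integration by parts gives
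$$
E_t(z)=\operatorname{Re}\int\frac{H_t(y)}{z-y}\,dy .
$$
Hence $|E_t(z)|\le Cm^{0.55}\log m$ for $|\operatorname{Im}z|\ge1$, which proves (b) when $R\ge m^{0.9}$. For the equidistant design $|H_t|\le1$, and the last assertion of the lemma follows.

Now let $|t|,|z|,|z'|\le m^{0.9}$ and, by symmetry, $\operatorname{Im}z,\operatorname{Im}z'\ge1$. Replace $H_t$ by $W$ in the integral for $E_t(z)-E_t(z')$. The error from $|y|\le m/4$ is $O(\log^2m)$. For $|y|>m/4$ the kernel is $O(|z-z'|/y^2)$, so the error is $O(|z-z'|m^{-0.45})$. Integrating by parts again,
$$
E_t(z)-E_t(z')=\int\log\Big|\frac{z-y}{z'-y}\Big|\,dW(y)+O(\log^2m+|z-z'|m^{-0.45}).\tag{9}
$$

Define $B(x)=-\pi^{-1}\int\log|1-x/y|\,dW(y)$. The integrand of $B(x)-B(x')$ is, up to sign, the Hilbert transform of the indicator of the interval between $x$ and $x'$. This transform is an isometry of $L^2$, so $B$ is a standard Brownian motion. By the stochastic Fubini theorem, the integral in (9) equals $-\pi\{\tilde B(z)-\tilde B(z')\}$, where $\tilde B$ is the Poisson integral of $B$.

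Put
$$
\Xi=1+\sup_u\frac{m^{-1/3}|B(\lambda u)|}{(1+|u|)^{3/4}} .
$$
Its law does not depend on $m$ and has Gaussian tails. For $|z|\le R$ and $R\ge\lambda$,
$$
|\tilde B(z)|\le C\,\Xi\, m^{1/3}(R/\lambda)^{3/4}\le C\Delta(R).
$$
This completes (b). Finally, $\tilde B(x+\mathrm i)-B(x)$ is a continuous stationary Gaussian process. It is therefore $O(\log m)$ on $|x|\le m$ with probability $1-O(m^{-2})$. Including this event in $\Omega$ gives (c). ∎

### A.8 Proof of Lemma A.2

(a) This is a weighted Bernstein–Walsh argument. Consider
$$
v\longmapsto\log|q(v+\mathrm i)|-(\Phi-G)(v-t)\qquad(v\in\mathbb C).
$$
It is subharmonic off $[t-\ell,t+\ell]$. It tends to $-\infty$ at infinity because $\deg q<k=\int\rho$. On the interval, (3) and Lemma A.1(b) bound it by $E_t(z^*)+C\Delta(R)$. The maximum principle extends this bound to all $v$. Take $v=z-\mathrm i$ and use the Lipschitz property in the imaginary direction.

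(b), (c) Let $2\ell\le|x|\le m$. For $0\le b-v\le\min\{b,5x^2/(32b)\}$, we have
$$
L^2-v^2\le\ell^2+2b(b-v)\le9x^2/16 .
$$
For these $v$, the integrand defining $G(x)$ is at least $\operatorname{arcosh}(4/3)$. Hence $G(x)\ge cx^2/m$.

For a random design, put $\Lambda=\max(\ell,\lambda)$. Let $|t|\le K\Lambda$, $j\in J_t$ and $y=|j-t|\ge3\Lambda$. By (3), part (a) and Lemma A.1(a), a unit $d\in\mathcal D_t$ satisfies
$$
\log|d_j|\le-cy^2/m+C(K+1)\,\Xi\, ym^{-1/3}\qquad\text{on }\Omega .
$$
Since $y^2/m\ge m^{1/3}$, it follows that on $\Omega$,
$$
\max_{|t|\le K\Lambda}\mathcal R_t\le\max\{3\Lambda,\ C(K+1)\,\Xi\lambda\}.
$$
Off $\Omega$, use $\mathcal R_t\le m$. This proves both parts for a random design. For an equidistant design, the same argument gives $\log|d_j|\le-ck+C\log m$ whenever $|j-t|\ge3\ell$, which suffices. ∎

### A.9 Proof of Lemma A.3

We first show that, for small $\eta$,
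$$
G(x+\mathrm iy)\ge\pi\{1-\rho(x)-\varepsilon\rho_0\}|y|\qquad(x\in\mathbb R,\ |y|\le4\eta\ell).\tag{10}
$$
For $y>0$, the function $\pi^{-1}\partial_yG$ is the Poisson integral of $1_{[-L,L]}-\rho$. Let $|x|\le\ell$. Since $L-\ell\ge cm$, the Poisson integral of $1_{[-L,L]}$ is at least $1-Cy/m\ge1-C\eta\rho_0$. By equicontinuity, that of $\rho$ is at most $\rho(x)+\varepsilon\rho_0/2$. This proves (10) for $|x|\le\ell$. It extends to $|x|>\ell$ because each $G_a(x+\mathrm iy)$ increases with $|x|$.

Put $h=\eta\ell$. For $d$ as in the lemma, with numerator $q$, define
$$
F(z)=\frac{q(z)\,\omega_u(z)}{\omega_t(z)\,|\omega_u(u+\mathrm i)|}.
$$
On $\Omega$, the poles of $\omega_u/\omega_t$ are at distance at least $m/3$ from $u$. So $F$ is analytic on the disc $|z-u|\le4h$, and $|\omega_u/\omega_t|(z)\le C|\omega_u/\omega_t|(z^*)$ there. Lemmas A.2(a) and A.1(b) give, uniformly,
$$
\log|F(z)|\le\Phi(z-u)-\Phi(0)-G(z-t)+o_p(k).
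$$
By (5), (10) and equicontinuity of $\rho(\ell\,\cdot)/\rho_0$, whp
$$
\log|F(z)|\le\pi(\varrho+2\varepsilon\rho_0)|\operatorname{Im}z|+C\eta^2k\qquad(|z-u|\le4h).\tag{11}
$$
For every $j\in I$, including those outside $J_t$,
$$
d_j=\mu_jF(x_j),\qquad\mu_j=|\omega_u(u+\mathrm i)|/\omega_u'(x_j).\tag{12}
$$
The multipliers $\mu_j$ do not depend on $t$ or $d$. By Lemma A.1 and (5), $|\mu_j|\le e^{C\eta^2k}$ whp.

We now use a sampling series with a Gaussian multiplier, a device studied by Schmeisser and Stenger (2007). Let
$$
\nu=\varrho+3\varepsilon\rho_0,\qquad\alpha=\frac{\pi\rho_0}{2h}.
$$
Let $h'$ be the smallest number at least $(1+2\varepsilon)h$ with $\nu h'\in\mathbb Z+1/2$. As $\nu h\to\infty$, we have $h'\le(1+3\varepsilon)h$. Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}z-u|\le h'$, $|\operatorname{Im}z|\le\varepsilon h$. On $\Gamma$,
$$
|\sin\pi\nu(z-u)|\ge e^{\pi\nu|\operatorname{Im}z|}/4 .
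$$

For $x=x_j$ with $j\in I$, we have $|x-u|\le(1+\varepsilon)h$. The residue theorem gives
$$
F(x)-\sum_{|l|<\nu h'}F(u+l/\nu)\phi_l(x)=\frac{\sin\pi\nu(x-u)}{2\pi\mathrm i}\oint_\Gamma\frac{F(z)e^{-\alpha(z-x)^2}}{(z-x)\sin\pi\nu(z-u)}\,dz,\tag{13}
$$
where
$$
\phi_l(x)=\frac{\sin\pi\{\nu(x-u)-l\}}{\pi\{\nu(x-u)-l\}}\,e^{-\alpha(x-u-l/\nu)^2}.
$$
By (11), with $y=\operatorname{Im}z$, the integrand has modulus at most
$$
\frac4{\varepsilon h}\exp\{C\eta^2k-\pi\varepsilon\rho_0|y|+\alpha y^2-\alpha(\operatorname{Re}z-x)^2\}.
$$
On the horizontal sides $|y|=\varepsilon h$, and on the vertical sides $|\operatorname{Re}z-x|\ge\varepsilon h$. In both cases, the last three terms in the exponent sum to at most $-\pi\varepsilon^2\rho_0h/2\le-c\varepsilon^2\eta k$.

Let $S$ be spanned by the vectors $(\mu_j\phi_l(x_j))_{j\in I}$ for $|l|<\nu h'$. Its dimension is at most $2\nu h'\le(\varrho+C\varepsilon\rho_0)|I|$. By (12) and (13),
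$$
\operatorname{dist}(d1_I,S)\le C\varepsilon^{-1}m^{1/2}\exp\{(C\eta-c\varepsilon^2)\eta k\}.
$$
For small $\eta$, this is eventually below $m^{-3}$ because $k/\log m\to\infty$. ∎

### A.10 Proof of Lemma A.4

By monotonicity of $\tau$, we have $\max_{|t|\le K\lambda}|\xi_t|=O_p(\lambda)$. In view of Lemma A.2(c), it suffices to treat $|\xi_t|,|x_j|\le K'\lambda$ for an arbitrary fixed $K'$. Constants may now depend on $K$ and $K'$.

Put $a=t/\lambda$. By (5), $\Phi'(x)=4x/m+O(1/m)$ for $x=O(\lambda)$. Hence Lemma A.1(c) gives, for $|x|\le(K'+1)\lambda$,
$$
\log\Big|\frac{\omega_t(x+\mathrm i)}{\omega_t(\xi_t+\mathrm i)}\Big|=m^{1/3}\big[U_a\{\tau(a)\}-U_a(x/\lambda)\big]+O(\log^2m+|x-\xi_t|m^{-0.45}).\tag{14}
$$

On compact sets, $U_a$ is Hölder continuous of order $0.475$ with an $O_p(1)$ constant, uniformly in $|a|\le K$. Also, $k\ge1$ implies $m^{1/3}\kappa^{0.95}\ge m^{1/60}$, so this quantity absorbs powers of $\log m$. By (3) and (14),
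$$
\max_{|x-\xi_t|\le\kappa^2\lambda}\log|q(x+\mathrm i)|\le\log|\omega_t(\xi_t+\mathrm i)|+O_p(m^{1/3}\kappa^{0.95}).
$$

By Bernstein's inequality, a polynomial of degree less than $k$ that is bounded by one on $[-1,1]$ is bounded by $(1+2|z|)^k$ on $\mathbb C$. So the same estimate holds for $\log|q(x_j)|$, because the additional term is
$$
k\log(C/\kappa^2)=O(m^{1/3}\kappa^{0.95}).
$$

Let $v=|x_j-\xi_t|/\lambda>\kappa^{3/2}$. Combining this estimate with (3), Lemma A.1(a), (14) and the regularity of $t$, we obtain, uniformly,
$$
m^{-1/3}\log|d_j|\le-\delta_0(v^{3/5}+v)+O_p(\kappa^{0.95})+o(v).
$$
The right side is at most $-\delta_0\kappa^{0.9}/2$ whp. Since $m^{1/3}\kappa^{0.9}\ge m^{1/30}$, the lemma follows. ∎
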